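# The Length of Irredundant Causal Chains in Monadic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algebra of causal chains of Cabalar and Fandinno, redundant justifications are absorbed by stronger ones. With finitely many labels, this leaves every atom with a finite justification, even if the program has function symbols. We ask how long the surviving chains can be. We answer the question for *monadic* programs, which have unary predicates and shallow linear heads, and for which classical derivability is decidable in elementary time. With $k\ge 2$ labels, the worst-case length lies exactly at level $\omega^{k-1}$ of the fast-growing hierarchy. Comparing the justifications of two atoms, and deciding whether a rule is redundant for an atom, are both $\mathbf F_{\omega^{k-1}}$-complete. In particular, two labelled rules already make these problems Ackermann-complete. When the number of labels is unbounded, they are $\mathbf F_{\omega^\omega}$-complete. The upper bounds allow stratified negation. The lower bounds hold for positive programs with function symbols of arity at most two.

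## 1 Introduction

A classical logic program has nothing more to say about an atom once it has derived it. The causal semantics of Cabalar and Fandinno [1] behaves differently. It assigns to each atom a sum of alternative *causes*, each of them a product of *chains* of rule labels, and a proof found late may still contribute a new cause. A small example shows the effect.

**Example 1.** The sea can be seen from the third floor of a tower and from every floor above it. A visitor starts at ground level, and may either climb the stairs or take a lift to a viewing deck. □

Let $\Pi_1$ consist of the following rules, read as the set of their ground instances:

$$at(z)\qquad\qquad a:\ at(s(X))\leftarrow at(X)$$

$$view\leftarrow at(s(s(s(X))))\qquad\qquad b:\ view\leftarrow at(z)$$

After two iterations of the direct consequences operator, $view$ has the value $b$. After five, it has the value $b+aaa$. Later iterations produce $aaaa$, $aaaaa$ and so on, all of which are absorbed by $aaa$. We say that the chains $b$ and $aaa$ are *irredundant*.

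In a finite propositional program, irredundant chains are short, since a repeated atom can be cut out of any branch of a proof. With function symbols this argument gives no bound. Nevertheless, as long as there are finitely many labels, each atom has only finitely many irredundant chains. *How long can they be, and how hard is it to tell that all of them have been found?*

For arbitrary programs even the truth of an atom is undecidable. We therefore work with the monadic shallow linear Horn clauses [20], a standard decidable class closely related to regular types and program analysis [5, 13]. It contains $\Pi_1$. We show that the justifications of these programs are computable, and that their cost is governed exactly by the number of labels:

| Labels | Worst-case length of irredundant chains | Comparison and redundancy |
|---|---|---|
| $1$ | elementary | elementary |
| $2$ | Ackermannian | $\mathbf F_\omega$-complete |
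| fixed $k\ge2$ | level $F_{\omega^{k-1}}$ | $\mathbf F_{\omega^{k-1}}$-complete |
| part of the input | level $F_{\omega^\omega}$ | $\mathbf F_{\omega^\omega}$-complete |

The lower bound is the main difficulty. A program cannot inspect a chain, and deleting labels from a chain only makes a justification stronger, so nothing seems to force a chain to be long. We obtain length from the pigeonhole principle. A term is required to contain many pairwise incomparable subterms, and each of these is kept from shrinking by the same requirement.

Section 2 recalls the algebra and defines the programs. Section 3 proves the upper bound. Section 4 constructs the long chains, and Section 5 turns that construction into a reduction. Section 6 adds default negation and states the main theorem. Section 7 discusses related work and open questions.

## 2 Causal values and monadic programs

Let $Lb$ be a finite set of labels. For $u,v\in Lb^*$, write $u\preceq v$ if $u$ is a *subword* of $v$, that is, if it results from deleting letters of $v$. In the terminology of [1], the chain $u$ subsumes $v$. We restate the definitions of [1], adding the empty word $\varepsilon$ to every cause for convenience.

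**Definition 1 (Cause, causal value).** A *cause* is a subword-closed set $C\subseteq Lb^*$ containing $\varepsilon$. A *causal value* is a set of causes that is upward closed under inclusion. The order $\le$, the sum and the product of values are inclusion, union and intersection. The value $0$ is empty, and $1$ contains every cause. Application is given by $U\cdot 1=U$ and

$$U\cdot l=\{C\mid \{wl\mid w\in D\}\subseteq C\text{ for some }D\in U\}\qquad(l\in Lb).\qquad\Box$$

A positive ground program $\Pi$ is a possibly infinite set of rules $l:A\leftarrow B_1\wedge\dots\wedge B_r$ with $l\in Lb\cup\{1\}$. A rule with $l=1$ is *unlabelled*. The direct consequences operator produces interpretations $I_0,I_1,\dots$, where $I_0(A)=0$ and

$$I_{j+1}(A)=\sum\big\{(I_j(B_1)*\dots*I_j(B_r))\cdot l\ \big|\ (l:A\leftarrow B_1\wedge\dots\wedge B_r)\in\Pi\big\}.$$

The least model is given by $I(A)=\bigcup_j I_j(A)$.

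A *proof* is an ordinary finite derivation tree, in which a rule may occur any number of times. Its height is the largest number of rules on a branch. Its *chains* are the words of labels along its branches, read from leaf to root. Its *cause* is the set of subwords of these chains.

**Lemma 1.** *A cause $C$ belongs to $I_j(A)$ if and only if $A$ has a proof of height at most $j$ whose chains all lie in $C$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. By definition, $C\in I_{j+1}(A)$ means that there are a rule $l:A\leftarrow B_1\wedge\dots\wedge B_r$ and a cause $D\in\bigcap_i I_j(B_i)$ with $wl\in C$ for all $w\in D$, where the label $1$ is read as $\varepsilon$. Given such a $D$, apply the rule to proofs of the $B_i$ with chains in $D$. Conversely, given a proof ending in this rule, let $D$ be the least cause containing the chains of its immediate subproofs. □

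The *canonical form* of $I(A)$, defined in [1], is the sum of its minimal causes, each written as the product of its $\preceq$-maximal words. We call these words the *irredundant chains* of $A$.

**Proposition 1.** *For every positive program over finitely many labels, and every atom $A$, the canonical form of $I(A)$ is finite, and $I(A)=I_j(A)$ for some $j$.*

*Proof.* By Lemma 1, $I(A)$ is generated by finite causes. By Higman's lemma [7], applied to words and then to finite lists of words, finite causes are well-quasi-ordered by inclusion. Hence $I(A)$ has finitely many minimal causes. Choose a proof for each of them, and let $j$ bound the heights. □

The number $j$ depends on $A$, as the atoms $at(s^i(z))$ of $\Pi_1$ show.

**Definition 2 (Monadic program).** A positive *monadic program* is a finite set of rules $l:A\leftarrow B_1\wedge\dots\wedge B_r$, with $l\in Lb\cup\{1\}$, over a finite signature that contains a constant. It must satisfy two conditions:

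1. Every predicate is unary or propositional.
2. Every head has the form $p$, $p(X)$ or $p(f(X_1,\dots,X_i))$, with distinct variables.

Bodies may contain arbitrary terms. The program stands for the set of its ground instances, each keeping the label of its rule. □

We study two decision problems.

- **Comparison.** Given a program and ground atoms $A,B$, is $I(A)\le I(B)$?
- **Redundancy.** Given a program, one of its rules and a ground atom $A$, does deleting the rule leave $I(A)$ unchanged?

The size of an input includes its signature, labels and query atoms. By adding rules $p\leftarrow A$, we may assume that query atoms are propositional.

We measure complexity as in [15]. For a function $h$, and with the standard fundamental sequences, put

$$F_{h,0}=h,\qquad F_{h,\beta+1}(x)=F_{h,\beta}^{\,x+1}(x),\qquad F_{h,\lambda}(x)=F_{h,\lambda(x)}(x).$$

We write $F_\alpha$ when $h$ is the successor function. Thus $F_\omega$ has Ackermannian growth, and $F_{\omega^\omega}(x)=F_{\omega^{x+1}}(x)$.

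For $\alpha\ge\omega$, let $\mathscr F_{<\alpha}$ be the class of functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in deterministic time $F_\alpha(r(n))$ for some $r\in\mathscr F_{<\alpha}$. Completeness refers to reductions in $\mathscr F_{<\alpha}$.

We use three known facts. A sequence of words $w_0,w_1,\dots$ is *bad* if $w_i\not\preceq w_j$ whenever $i<j$. The *norm* of an ordinal is the largest coefficient in its hereditary Cantor normal form.

**Fact 1** ([16, (37) and Lemma 5.1], with [14, (14)]). *Suppose that $g(y+1)\ge g(y)+1\ge y+2$ for all $y$, and put $h(y)=y\,g(y)$. For $k\ge2$ and $x\ge1$, let $L$ be the greatest length of a bad sequence over $k$ letters with $|w_i|<g^i(x)$. Then $g^L(x)\le F_{h,\omega^{k-1}}((k-1)x)$.*

**Fact 2** ([15, proof of Theorem 4.2, and Lemma 4.6]; [14, Section 3.2]). *Let $h$ and $e$ be strictly increasing and primitive recursive, and let $\omega\le\alpha\le\omega^\omega$. Then $e\circ F_{h,\alpha}\circ e\le F_\alpha\circ r$ for some $r\in\mathscr F_{<\alpha}$. Moreover, $F_{h,\omega^{k-1}}(x)\le F_{h,\omega^\omega}(x)$ for $x\ge k$.*

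**Fact 3** ([14, Theorem 3.3], for the successor function). *For $x\ge k\ge2$ there is a sequence $\omega^{\omega^{k-1}}>\alpha_0>\dots>\alpha_{L-1}$ of length $L=F_{\omega^{k-1}}(x)-x$ in which $\alpha_i$ has norm at most $x+i$.*

## 3 Positive programs and minimal causes

Monadic programs are known to have effectively regular least models [5, 13, 20]. We include a version of the usual saturation argument because we also need a bound on the height of proofs.

**Lemma 2.** *From a positive monadic program one can compute, in elementary time, a deterministic tree automaton that recognises $\{t\mid q(t)\text{ has a proof}\}$ for each unary predicate $q$. Provability of a propositional atom is decidable in elementary time, and a provable propositional atom has a proof of elementary height.*

*Proof.* Let $n$ be the size of the program and $P$ its set of predicates. Regard a propositional atom $p$ as $p(c)$ for a fixed constant $c$. Replace each rule with head $p(X)$ by its instances $X:=f(\bar X)$, with fresh variables $\bar X$, for all function symbols $f$.

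We define algebras $\mathcal A_0,\mathcal A_1,\dots$ with carrier $2^P$. In $\mathcal A_0$, every operation returns $\emptyset$. Put $p\in f^{\mathcal A_{s+1}}(\bar S)$ if there are a rule with head $p(f(\bar X))$ and ground terms for its other variables such that every body atom $q(t)$ satisfies $q\in t^{\mathcal A_s}[\bar X\mapsto\bar S]$.

By induction, the operations are monotone in their arguments and increase with $s$. Hence $\mathcal A_N=\mathcal A_{N+1}$ for some $N$ elementary in $n$. In each algebra, every value of a ground term is attained by a term of height at most $2^{|P|}$. So the sequence is computable in elementary time.

The atoms $q(t)$ with $q\in t^{\mathcal A_N}$ form a classical model of the program, and therefore include all provable atoms. For the converse, put $b=n+1+2^{|P|}$, $h_0=0$ and $h_{s+1}=1+bh_s$. We claim:

> If $p\in f^{\mathcal A_s}(\bar S)$, and every atom $q(t_i)$ with $q\in S_i$ has a proof of height at most $j$, then $p(f(\bar t))$ has a proof of height at most $j+h_s$.

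This is vacuous for $s=0$. For $s+1$, take a witnessing rule, and choose ground terms of height at most $2^{|P|}$ for its other variables. Its body terms then have height at most $b$. Applying the claim for $s$ from the leaves of these terms upwards gives proofs of the body atoms of height at most $j+bh_s$. One application of the rule completes the induction.

Thus $\mathcal A_N$ is the required automaton. A provable propositional atom has a proof of height at most $h_N\le(b+1)^N$. □

Say that a proof *avoids* a set $W$ of words if no word of $W$ is a subword of one of its chains. Write $\|W\|$ for the total length of the words in $W$.

**Lemma 3.** *Let $p$ be a propositional atom of a positive monadic program of size $n$, and let $W$ be a finite set of non-empty words. One can decide in time elementary in $n+\|W\|$ whether a proof of $p$ avoids $W$. If one does, then some such proof has height elementary in $n+\|W\|$.*

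*Proof.* Read a branch from the root. For each $w\in W$, record the length of the longest suffix of $w$ matched so far. Discard the states in which some $w$ is fully matched. This gives a partial deterministic automaton with at most $2^{\|W\|}$ states, on which the label $1$ acts as the identity.

For each rule $l:A\leftarrow B_1\wedge\dots\wedge B_r$ and each transition $\sigma\xrightarrow{l}\sigma'$, form the rule $A^\sigma\leftarrow B_1^{\sigma'}\wedge\dots\wedge B_r^{\sigma'}$, where superscripts denote copies of predicates. The new program is monadic. Its proofs of the initial copy of $p$ correspond to the proofs of $p$ that avoid $W$. Now apply Lemma 2. □

We can now approach a minimal cause by forbidding one chain at a time. The scheme is the one used for upward closed sets by van Leeuwen [11] and by Valk and Jantzen [19].

**Theorem 1.** *Fix $k\ge2$ and let $\alpha=\omega^{k-1}$. There is $r\in\mathscr F_{<\alpha}$ such that, for every positive monadic program over $k$ labels and every ground atom $A$, of total size $n$:*

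1. *$I(A)=I_j(A)$ for some $j\le F_\alpha(r(n))$;*
2. *the canonical form of $I(A)$ is computable in time $F_\alpha(r(n))$.*

*If the labels are part of the input, the same holds with $\alpha=\omega^\omega$.*

*Proof.* We may assume that $A$ is propositional. By Lemma 3 there is an elementary function $g$, independent of $k$ and satisfying the hypothesis of Fact 1, with the following property. If $n+\|W\|\le s$ and some proof of $A$ avoids $W$, then one of height at most $g(s)-s$ does.

Let $L$ be the number in Fact 1 for $x=g(n)$, and put $B=g^{L+1}(n)$. We show that every minimal cause $C\in I(A)$ is the cause of a proof of height at most $B$.

Suppose that words $w_0,\dots,w_{i-1}\notin C$ have been chosen, and that

$$s_i:=n+|w_0|+\dots+|w_{i-1}|\le g^i(n).$$

A proof with cause $C$ avoids these words. Hence so does a proof $\pi$ of height at most $g(s_i)-s_i$. If all chains of $\pi$ lie in $C$, then the cause of $\pi$ is $C$ by minimality, and we stop. Otherwise let $w_i$ be a chain of $\pi$ outside $C$. No earlier word is a subword of $w_i$, and

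$$|w_i|<s_{i+1}\le g(s_i)\le g^i(g(n)).$$

The chosen words form a bad sequence of the kind considered in Fact 1. So the process stops with $i\le L$, and the last proof has height at most $B$. In particular, $I(A)=I_B(A)$.

To compute the canonical form, first find $L$ by exhaustive search through the bad sequences in question. Then enumerate the causes $C$ whose words have length at most $B$. Test $C\in I(A)$ by Lemma 3, taking for $W$ the words of length at most $B+1$ outside $C$, and keep the minimal causes. All of this takes time elementary in $B$. Facts 1 and 2 give the stated bounds. □

With a single label, causes are linearly ordered by inclusion. A true atom then has just one minimal cause, and it is contained in the cause of the short proof from Lemma 2. Together with Lemma 3, this gives the elementary bounds announced in the introduction.

## 4 Programs with long chains

Fix $k\ge2$. Write $Lb=\Delta\cup\{\#\}$, where $\Delta=\{a_1,\dots,a_{k-1}\}$, and put $a=a_1$.

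### 4.1 Markers

The construction needs many punctuation symbols, which we call *markers*. A single label can represent all of them, provided that each chain contains a bounded number.

Let $\Theta$ be a finite set of markers, and let $M$ be the bound. For words over $\Delta\cup\Theta$, write $w\sqsubseteq w'$ if $w$ results from $w'$ by deleting letters of $\Delta$ only.

Number the non-empty marker sequences of length at most $M$ from $1$ to $K$. If $\sigma$ has length $r$ and number $c$, its *trailer* is

$$\#^{\,M-r+1}\,a^c\,\#\,a^{K-c}.$$

For a word $w$ with marker sequence $\sigma$, obtain $enc(w)$ by replacing each marker with $\#$ and appending the trailer of $\sigma$. Then

$$enc(w)\preceq enc(w')\iff w\sqsubseteq w'.\tag{1}$$

Indeed, both codes contain exactly $M+2$ copies of $\#$, so an embedding must match these in order. The last two blocks force the marker sequences to coincide. The other blocks must then embed one by one.

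Put also $enc(\varepsilon)=\varepsilon$. We say that a cause *admits* $w$ if it contains the reversal of $enc(w)$. The reversal lets us read proofs from the root.

**Definition 3 (Extended program).** An *extended program* is a positive monadic program whose rules are labelled by words over $\Delta\cup\Theta$. A rule may carry *guards* $[t\in R]$, where $R$ is given by a finite tree automaton. Only the ground instances that satisfy the guards are used. The *traces* of a proof are the concatenations of the labels along its branches, read from root to leaf. □

**Lemma 4.** *Suppose that, in an extended program, every trace of a proof of a propositional atom is empty or has between $1$ and $M$ markers. One can construct, in time elementary in $M$ and the size of the program, a positive monadic program with exactly one rule for each of the $k$ labels, all other rules being unlabelled. For each original propositional atom $p$, its least model satisfies*

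$$C\in I(p)\iff p\text{ has a proof in the extended program whose traces are all admitted by }C.$$

*Proof.* Make a copy of each predicate for each marker sequence $\sigma$ of length at most $M$. The copy records the markers seen since the root, and $p$ is identified with its copy for the empty sequence.

A rule labelled $w$ with head in copy $\sigma$ has its body in copy $\sigma'$, where $\sigma'$ extends $\sigma$ by the markers of $w$. Drop the rule if $|\sigma'|>M$. In its label, replace markers by $\#$. If the body is empty and $\sigma'$ is not, append the trailer of $\sigma'$. Each trace $w$ has now become $enc(w)$.

Next, guard every variable so that it ranges over terms of the original signature. Implement all guards by body atoms, writing the transitions of the automata as unlabelled rules. These atoms have value $0$ or $1$, so they only select ground instances.

Regard propositional atoms as unary, as in Lemma 2. A rule labelled by a word can be split, using fresh predicates, into one unlabelled rule and a series of rules $l:q(X)\leftarrow q'(X)$ with $l\in Lb$. Replace each of the latter by

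$$q(X)\leftarrow in_l(c_{q'}(X))\qquad\text{and}\qquad out_l(c_{q'}(X))\leftarrow q'(X),$$

where $c_{q'}$ is a new unary function symbol. Finally, add the single rule $l:in_l(X)\leftarrow out_l(X)$ for each label $l$. These replacements preserve the words read along branches, so Lemma 1 gives the result. □

### 4.2 A long antichain

We need many incomparable words whose lengths grow linearly. The next lemma combines Fact 3 with the classical coding of ordinals by words (compare [8]) and a standard countdown that slows the sequence down. Let $\diamond$ be a marker.

**Lemma 5.** *For $x\ge k$, put*

$$m=x+2,\qquad d=(x+1)^k\,k!\,2^k+1,\qquad H=2^{F_{\omega^{k-1}}(x)-x}-1.$$

*There are pairwise $\sqsubseteq$-incomparable words $z_1,\dots,z_H$ over $\Delta\cup\{\diamond\}$ such that $z_j$ has length $dj$ and contains exactly $m$ markers.*

*Proof.* Put $\lambda_e=\omega^{\omega^{e-1}}$, so that $\lambda_1=\omega$ and $\lambda_{e+1}=\lambda_e^{\,\omega}$. For $e<k$ we code the ordinals below $\lambda_e$ by words over $a_1,\dots,a_e$. Let $c_1(i)=a_1^i$. Write $\beta<\lambda_{e+1}$ in base $\lambda_e$ as $\lambda_e^r\beta_r+\dots+\beta_0$, with $r\ge0$ least, and let

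$$c_{e+1}(\beta)=c_e(\beta_r)\,a_{e+1}\cdots a_{e+1}\,c_e(\beta_0).$$

Two properties follow by induction on $e$.

- If $c_e(\beta)\preceq c_e(\beta')$, then $\beta\le\beta'$. For either $\beta$ has fewer digits than $\beta'$, or the digit codes embed one by one.
- If $\beta$ has norm at most $N$, then $|c_e(\beta)|+1\le(N+1)^e$. For an ordinal below $\lambda_{e+1}$ of norm at most $N$ has at most $N+1$ digits in base $\lambda_e$, each of norm at most $N$.

Take $\alpha_0>\dots>\alpha_{L-1}$ from Fact 3. Since $\alpha_0$ has norm at most $x$, every $\alpha_i$ can be written with exactly $x+1$ digits in base $\lambda_{k-1}$, allowing leading zeros. Let $y_i$ list the codes of these digits, each followed by $\diamond$. The first property gives $y_i\not\sqsubseteq y_{i'}$ for $i<i'$. The second gives

$$|y_i|\le(x+1)(x+i+1)^{k-1}\le(x+1)^k(i+1)^k\le(d-1)2^i,$$

where we used $(i+1)^k\le k!\binom{i+k}{k}\le k!\,2^{i+k}$.

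For $i<L$ and $2^i\le j<2^{i+1}$, the word $y_i\,a^{2^{i+1}-1-j}\diamond$ has length at most $d2^i\le dj$. Pad it on the right with copies of $a$ to length $dj$, and call the result $z_j$.

Let $j<j'$. Then $z_{j'}\not\sqsubseteq z_j$ because of the lengths. Also $z_j\not\sqsubseteq z_{j'}$: the countdown block prevents an embedding if both words use the same $y_i$, and the prefixes prevent it otherwise. □

Put $z_0=\varepsilon$. Having no markers, it is incomparable with all the other $z_j$. Since $F_{\omega^{k-1}}(x)\ge2x+1$, we also have $H\ge F_{\omega^{k-1}}(x)$.

### 4.3 Tables

The program will depend on $m$ and $d$, but not on the words $z_j$. Fix a finite set of *tiles*, including an *initial* tile, a *blank* tile and some *accepting* tiles. The markers are the tiles, $\diamond$ and a separator $\triangleright$. We take $M=2m+3$.

The signature has a constant $nil$. It also has one binary symbol for each combination of:

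- a *text* in $(\Delta\cup\{\diamond\})^d$;
- a tile;
- a flag, either *inner* or *final*;
- a set of *pebbles* from $\{1,2,3,4\}$, which will play no role before Section 5.

Every ground term has the form $f_1(t_1,f_2(t_2,\dots f_r(t_r,nil)\dots))$. The displayed occurrences $f_i$ are its *cells*, and $t_i$ is the *address* of the cell $f_i$. Cutting after each final cell divides the cells into *rows*. The *name* of a row is the concatenation of its texts. We write $(j,i)$ for the $i$th cell of row $j$.

**Definition 4 (Table).** The term $nil$ is a *table*, with name $\varepsilon$. Any other term is a table if:

1. its last cell is final, and the name of each row contains exactly $m$ markers;
2. its first row is a single cell with the initial tile, and every other row ends with the blank tile;
3. all its addresses are tables.

The *name* of such a table is the name of its last row. □

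Tables are recognised by a tree automaton of elementary size. We attach two kinds of words to them.

The *step word* of a row is $z\triangleright z'$. Here $z'$ is its name, and $z$ is the name of the preceding row, or $\varepsilon$ for the first row.

Now let $u$ be the $i$th cell of a row with texts $y_1,\dots,y_j$, and let $v$ be the $i'$th cell of the next row. Their *probe* is

$$probe(u,v)=y_1\cdots y_i\ \tau_u\ y_{i+1}\cdots y_j\ \triangleright\ a^{i'}\ \tau_v\ z,$$

where $\tau_u$ and $\tau_v$ are their tiles, and $z$ is the name of the address of $v$. Given a cause $C$, we say that $v$ *answers* $u$ if $C$ admits $probe(u,v)$.

**Definition 5 (Valid table).** A table is *$C$-valid* if:

1. all its addresses are $C$-valid;
2. $C$ admits the step word of every row;
3. every cell outside the last row is answered by an inner cell of the next row. □

Validity ignores pebbles, and it is preserved when $C$ grows.

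The following extended program $\Pi_2$ checks validity. The rules in the first group are included for every binary symbol $f$, with text $y$ and tile $\tau$. We abbreviate $f(X,Y)$ by $T$.

$$
\begin{array}{l@{\qquad\quad}l}
f\text{ inner} & f\text{ final}\\ \hline
y:\ row(T)\leftarrow row(Y) & y:\ row(T)\\
y:\ step(T)\leftarrow step(Y) & y\triangleright:\ step(T)\leftarrow row(Y)\\
y:\ all(T)\leftarrow all(Y)\wedge here_\tau(Y) & y\tau\triangleright:\ all(T)\leftarrow find(Y)\\
y:\ rest(T)\leftarrow rest(Y) & y\triangleright:\ rest(T)\leftarrow find(Y)\\
a:\ find(T)\leftarrow find(Y) & \\
a\tau:\ find(T)\leftarrow last(X) & \\
walk(T)\leftarrow ok(X)\wedge walk(Y) & walk(T)\leftarrow ok(X)\wedge start(Y)
\end{array}
$$

In the remaining rules, $\nu(t)$ is the number of final cells of $t$.

$$
\begin{array}{l@{\qquad}l}
ok(nil)\qquad walk(nil)\qquad last(nil) & \tau:\ here_\tau(X)\leftarrow rest(X)\\
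ok(X)\leftarrow first(X)\wedge start(X) & \triangleright:\ first(X)\leftarrow row(X)\\
last(X)\leftarrow row(X)\quad[\nu(X)=1] & last(T)\leftarrow last(Y)\quad[\nu(T)\ge2]\\
start(X)\leftarrow walk(X)\quad[\nu(X)\le1] & start(X)\leftarrow walk(X)\wedge step(X)\wedge all(X)\quad[\nu(X)\ge2]
\end{array}
$$

$$p\leftarrow ok(X)\quad[X\text{ is a table, one of whose cells has an accepting tile}]$$

The predicates $ok$, $start$ and $walk$ visit every row and every address without producing labels. The predicates $first$ and $step$ produce the step words. The predicate $all$ opens one branch for each cell $u$ of a row. On that branch, $find$ chooses an inner cell $v$ of the next row and $last$ reads the name of its address, so the trace is $probe(u,v)$.

The choices of $v$ are the only freedom in a proof of $ok(t)$ for a table $t$. Hence, after applying Lemma 4,

$$C\in I(p)\iff\text{some $C$-valid table has a cell with an accepting tile.}\tag{2}$$

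### 4.4 A cause whose tables cannot shrink

Choose any array of tiles $\tau_{j,i}$, for $1\le i\le j\le H$, in which $\tau_{1,1}$ is initial and $\tau_{j,j}$ is blank for $j\ge2$. Define tables $t_0=nil,t_1,\dots,t_H$ recursively. The table $t_h$ has $h$ rows, and its row $j$ has $j$ cells and name $z_j$. Its cell $(j,i)$ has tile $\tau_{j,i}$, address $t_{i-1}$ and no pebbles.

Let $C^*$ be the least cause that admits the words

$$S_j=z_{j-1}\triangleright z_j\qquad(1\le j\le H),$$

$$P_{j,i}=z_j'\,\tau_{j,i}\,z_j''\ \triangleright\ a^i\,\tau_{j+1,i}\,z_{i-1}\qquad(1\le i\le j<H),$$

where $z_j=z_j'z_j''$ and $|z_j'|=di$. These are the step words of $t_H$ and its probes between $(j,i)$ and $(j+1,i)$. By induction on $h$, every $t_h$ is $C^*$-valid.

The cause $C^*$ also admits all the words obtained from these by deleting letters of $\Delta$. The key point is that a valid table cannot take advantage of them.

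**Lemma 6 (Rigidity).** *A $C^*$-valid table has at most $H$ rows. Its row $j$ has exactly $j$ cells, name $z_j$ and tiles $\tau_{j,1},\dots,\tau_{j,j}$. If row $j$ is not the last, then $(j+1,i)$ is the only cell that answers $(j,i)$.*

*Proof.* By (1), a step word is admitted by $C^*$ exactly when it is $\sqsubseteq$ some $S_l$. A probe is admitted exactly when it is $\sqsubseteq$ some $P_{l,i'}$. The two kinds cannot be confused, because only probes contain tiles.

We use induction on the size of the table. Its addresses are smaller valid tables, so their names are among $z_0,\dots,z_H$. Within the table, we proceed row by row.

The step word of the first row has no marker before $\triangleright$, so it can only be $\sqsubseteq S_1$. The name of this row is therefore $\sqsubseteq z_1$. Since both words have length $d$, they are equal. The tile is initial by Definition 4.

Suppose that row $j$ is as stated, and that there is a next row, with name $z$. Then $z_j\triangleright z\sqsubseteq S_l$ for some $l$, and so $z_j\sqsubseteq z_{l-1}$. Incomparability gives $l=j+1$. Hence

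$$j+1\le H\qquad\text{and}\qquad z\sqsubseteq z_{j+1}.\tag{3}$$

Let $v$ answer $(j,i)$, with probe $\sqsubseteq P_{l,i'}$. Comparing the parts before $\triangleright$ gives $z_j\sqsubseteq z_l$, so $l=j$. These two parts then have the same length and must be equal, so $i'=i$.

Comparing the parts after $\triangleright$ gives three facts about $v$:

- its position in its row is at most $i$;
- its tile is $\tau_{j+1,i}$;
- the name of its address is $\sqsubseteq z_{i-1}$, and so equals $z_{i-1}$ by incomparability.

Every cell $(j,i)$ has an answer. By the third fact, no cell answers two different cells of row $j$. By the first fact and induction on $i$, the only answer to $(j,i)$ is $(j+1,i)$.

In particular, $(j+1,j)$ must be an inner cell. So row $j+1$ has at least $j+1$ cells, and $|z|\ge d(j+1)=|z_{j+1}|$. Together with (3), this gives $z=z_{j+1}$, and the row has exactly $j+1$ cells. Its first $j$ tiles were identified above, and its last tile is blank. □

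**Theorem 2.** *For $x\ge k\ge2$, one can construct in time elementary in $x$ a positive monadic program in which some propositional atom has an irredundant chain of length at least $F_{\omega^{k-1}}(x)$. The program has exactly $k$ labelled rules, and its function symbols have arity at most two.*

*Proof.* Use three tiles: initial, blank and accepting. Apply Lemma 4 to $\Pi_2$. Choose an array in which only $\tau_{H,1}$ is accepting.

The table $t_H$ and (2) show that $C^*\in I(p)$. Let $C\subseteq C^*$ be a minimal cause of $p$. By (2), some $C$-valid table has a cell with an accepting tile. That table is also $C^*$-valid. By Lemma 6, it has $H$ rows, and its last step word is $S_H$. Thus $C$ admits $S_H$, and contains a word of length at least $H\ge F_{\omega^{k-1}}(x)$. A longest word of $C$ is an irredundant chain. □

By Lemma 1, the direct consequences operator needs at least as many iterations to reach the value of $p$.

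## 5 Comparison and redundancy

So far the tiles have been arbitrary. We now use them to record a computation, and we add a second atom that collects the causes of incorrect records.

Let $\mathcal M$ be a deterministic Turing machine started on a blank one-way infinite tape. Assume that its head does not move in the first step, and that halting configurations repeat. A tile is a tape symbol, possibly paired with a state. The initial tile pairs the blank symbol with the initial state. A tile is accepting if it contains the accepting state.

Row $j$ of the *computation array* lists the first $j$ tape cells after $j-1$ steps. For $j\ge2$, its last tile is blank. For $i\le j$, the tile at $(j+1,i)$ is a fixed function of the tiles at $(j,i-1)$, $(j,i)$ and $(j,i+1)$. Here a missing left neighbour is read as a border, and a missing right neighbour as a blank.

**Definition 6 (Fault).** Let $u,u'$ be cells in one row of a table, and let $v,v'$ be cells in the next. The quadruple $(u,v,u',v')$ is a *fault* if at least one of the following holds:

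1. $u$ is first in its row, but $v$ is not;
2. $u'$ immediately follows $u$, but $v'$ does not immediately follow $v$;
3. $u$ is last in its row, but $v$ is not last but one;
4. the tile of $v$ differs from the one that $\mathcal M$ determines from $u$ and its neighbours. □

Call a table *pebbled* if each of the four pebbles lies on exactly one of its cells, and these cells, in the order of the pebbles, form a fault. A tree automaton of elementary size checks this condition.

Obtain $\Pi_3$ from $\Pi_2$ by adding

$$q\leftarrow ok(X)\wedge pr_{12}(X)\wedge pr_{34}(X)\quad[X\text{ is a pebbled table}].$$

The predicate $pr_{12}$ passes without labels to the start of the row that contains pebble $1$. It then follows a copy of the rules for $all$, $here_\tau$, $rest$ and $find$, with two changes:

- At an inner cell, $all$ keeps only the body atom $here_\tau(Y)$ if the cell carries pebble $1$, and only $all(Y)$ otherwise.
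- The predicate $find$ may enter only the address of the cell with pebble $2$.

Its only possible trace is therefore the probe between these two cells. The predicate $pr_{34}$ does the same for pebbles $3$ and $4$.

Pebbles can be placed freely without affecting validity or probes. So, after applying Lemma 4, we have $C\in I(q)$ if and only if

$$\text{some $C$-valid table has a fault $(u,v,u',v')$ with $v,v'$ inner, where $v$ answers $u$ and $v'$ answers $u'$.}\tag{4}$$

**Lemma 7.** *If $\mathcal M$ accepts in fewer than $H$ steps, then $I(p)\not\le I(q)$. If $\mathcal M$ never accepts, then $I(p)\le I(q)$.*

*Proof.* In the first case, define $C^*$ from the computation array. The table $t_H$ has an accepting tile, so $C^*\in I(p)$. By Lemma 6, the rows of every $C^*$-valid table agree with the computation array, and only $(j+1,i)$ answers $(j,i)$. This excludes all four kinds of fault in (4). Hence $C^*\notin I(q)$.

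In the second case, let $C\in I(p)$, and take a $C$-valid table with an accepting tile. For each cell $u$ outside its last row, choose an inner answer $\varphi(u)$.

Suppose that no quadruple $(u,\varphi(u),u',\varphi(u'))$ is a fault. The absence of faults of kinds 1 and 2 gives $\varphi(j,i)=(j+1,i)$. The absence of kind 3 shows that row $j$ has $j$ cells. The absence of kind 4, together with Definition 4, shows that the tiles are those of the computation array. Then $\mathcal M$ accepts, a contradiction. So one of these quadruples is a fault, and $C\in I(q)$ by (4). □

**Theorem 3.** *For each $k\ge2$, Comparison and Redundancy are $\mathbf F_{\omega^{k-1}}$-hard for positive monadic programs with $k$ labelled rules and function symbols of arity at most two. Without a bound on $k$, they are $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* Let $\alpha=\omega^{k-1}$, and consider a language decidable in time $F_\alpha(r(n))$ with $r\in\mathscr F_{<\alpha}$. Given an input $w$, put $x=\max(r(|w|),|w|,x_0)$, where $x_0\ge k$ is a constant.

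Build a machine $\mathcal M$ as above that writes $w$ and simulates the decision procedure. It halts within $c\,F_\alpha(x)^2$ steps, where $c$ depends only on that procedure. For a large enough $x_0$, this is less than $H=2^{F_\alpha(x)-x}-1$. By Lemma 7, $w$ belongs to the language exactly when $I(p)\not\le I(q)$.

The program is constructed in time elementary in $x$, so the reduction is in $\mathscr F_{<\alpha}$. Since $\mathbf F_\alpha$ is closed under complement, Comparison is $\mathbf F_\alpha$-hard.

For $\alpha=\omega^\omega$, recall that $F_{\omega^\omega}(x)=F_{\omega^{x+1}}(x)$. The same reduction works with $k=x+2$ labels and with $x+2$ as the parameter in Lemma 5.

Finally, add a new atom $goal$ with the unlabelled rules $goal\leftarrow p$ and $goal\leftarrow q$. The first of them is redundant for $goal$ exactly when $I(p)\le I(q)$. □

## 6 Default negation and stable models

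Suppose that the lift in Example 1 works unless it is closed. Its rule becomes

$$b:\ view\leftarrow at(z)\wedge \mathit{not}\ closed.$$

If $closed$ cannot be derived, the value of $view$ is still $b+aaa$. Otherwise it is $aaa$. In the semantics of [1], negation only selects the rules that may be used. The reduct $\Pi^I$ deletes the ground rules that contain a literal $\mathit{not}\ B$ with $I(B)\ne0$, and then deletes the remaining negative literals. A *causal stable model* is an interpretation $I$ that is the least model of $\Pi^I$.

**Definition 7 (Stratified monadic program).** A monadic program with negative body literals is *stratified* if its predicates can be assigned levels so that, in every rule, positive body predicates have level at most that of the head, and negated predicates have strictly smaller level. □

Without its labels, such a program has a unique stable model [6]. By Lemma 1, the atoms with non-zero value in the least model of a reduct are exactly its classically derivable atoms. So the program also has a unique causal stable model, and we interpret Comparison and Redundancy in that model.

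**Lemma 8.** *A stratified monadic program can be transformed, in primitive recursive time, into a positive monadic program over the same labels whose least model agrees with the causal stable model on all original atoms.*

*Proof.* Proceed level by level, again regarding propositional atoms as unary. Suppose that the lower levels have already been made positive, and let $\mathcal A$ be their automaton from Lemma 2. For all states $S,S_1,\dots,S_r$ and symbols $f$, add the unlabelled rules

$$ty_{f^{\mathcal A}(S_1,\dots,S_r)}(f(X_1,\dots,X_r))\leftarrow ty_{S_1}(X_1)\wedge\dots\wedge ty_{S_r}(X_r),$$

$$\bar q(X)\leftarrow ty_S(X)\qquad(q\notin S),$$

with fresh predicates. Then $\bar q(t)$ has value $1$ if $q(t)$ has value $0$, and value $0$ otherwise. Replacing $\mathit{not}\ q(t)$ by $\bar q(t)$ at the next level therefore has exactly the effect of the reduct.

Each level costs an elementary increase in size and time. Iterating over the levels gives a primitive recursive bound. □

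**Theorem 4 (Main theorem).** *Fix $k\ge2$ and let $\alpha=\omega^{k-1}$. The following hold for stratified monadic programs over $k$ labels.*

1. *For some $r\in\mathscr F_{<\alpha}$, the canonical form of the value of a ground atom is computable in time $F_\alpha(r(n))$ on inputs of size $n$. Its chains have at most this length.*
2. *For every $x\ge k$, some program of size elementary in $x$ has a propositional atom with an irredundant chain of length at least $F_\alpha(x)$.*
3. *Comparison and Redundancy are $\mathbf F_\alpha$-complete.*

*If the labels are part of the input, the same statements hold with $\alpha=\omega^\omega$, the second for every $x$. All the lower bounds hold for positive programs with function symbols of arity at most two and a single rule for each label.*

*Proof.* The first statement follows from Lemma 8 and Theorem 1, since $\mathscr F_{<\alpha}$ contains the primitive recursive functions and is closed under composition. The second is Theorem 2. For $\alpha=\omega^\omega$, apply that theorem with both parameters equal to $x+2$.

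Each decision problem can be solved by computing two canonical forms and comparing their minimal causes under inclusion. By Fact 2, both problems lie in $\mathbf F_\alpha$. Theorem 3 gives hardness. □

## 7 Conclusions

Absorption in the algebra of causal chains leaves every atom of a stratified monadic program with a finite, computable justification. We have determined the level of the fast-growing hierarchy that this requires for each number $k\ge2$ of labels. Two labels already rule out any primitive recursive bound, and each further label raises the level from $\omega^{k-1}$ to $\omega^k$.

The closest earlier complexity results concern the later semantics of causal graphs [2]. Propositional programs there can have doubly exponentially many causes, and brave necessary causation is $\Sigma_2^P$-complete [3, 4]. A causal graph over $k$ labels has at most $k^2$ edges, however, so the growth of individual causes found here is specific to chains. Minimal supports in recursive Datalog have been studied in [18], where the supports are sets of facts and there are no function symbols.

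Several related questions on formal languages have elementary answers. The subword-minimal words of a context-free language have at most exponential length [10]. Downward closures of indexed languages have automata of elementary size [12]. Our problem combines the two operations: it takes one downward closure for each proof, and then minimises over all proofs.

For a fixed alphabet, the closest classification is that of Karandikar and Schmitz [9]. They show that lossy rewriting over $k\ge4$ letters is $\mathbf F_{\omega^{k-2}}$-hard and lies in $\mathbf F_{\omega^{k-1}}$, and they trace the gap to a separator symbol. Our two problems have no such gap, although this does not close theirs.

Some ingredients of the lower bound are borrowed. That a fixed number of separators is preserved by subword embeddings is used in [9]. Identifying positions by recursively checked addresses goes back to Stockmeyer [17]. The new step is Lemma 6. It lets a cause supply an arbitrary antichain of the right lengths, and forces every valid table to reproduce that antichain exactly. The program never has to evaluate a fast-growing function.

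Two restrictions deserve further study. Our tables use binary function symbols, whereas action histories are usually built from unary ones. Our programs also rely on unlabelled rules. The upper bound of Theorem 4 covers programs with only unary function symbols, as well as programs in which every rule is labelled, but we do not know whether it is tight in either case.
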